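# Exact Local Rates of Weighted-path Following Interior-point Algorithms for Convex Quadratic Optimization with a Constant Barrier Update

Claude

*Autonomous unpublished manuscript*

**Abstract** Full-Newton step weighted-path algorithms are analyzed with an update parameter $\theta=\mathcal O(1/\sqrt n)$, but they are run with a constant $\theta$. For the direction generated by $\psi(t)=t^{3/2}$, the reported iteration counts stop decreasing once $\theta$ is large. We determine the local behavior of the directions $\psi(t)=t^p$ on strictly feasible convex quadratic problems, without assuming uniqueness or strict complementarity. The starting point must be close to a weighted-path, with a duality gap below a threshold that depends on the problem, the parameters and the spread of the weights.

For $p\ge1$ and every $\theta\in(0,1)$, all full steps are then feasible and the iterates converge. For $p=3/2$, the asymptotic reduction factor of the gap is exactly $\max\{(1-\theta)^2,1/3\}$ if a strictly complementary solution exists, and $\max\{(1-\theta)^2,4/9\}$ otherwise. The limit is the weighted analytic center of the optimal set if $\theta\le1-1/\sqrt3$, and this bound is sharp. For $p<1$ we find the sharp threshold for stable tracking of the path. In particular, $p=5/6$ and $\theta=3/5$ give the factor $4/25$ on every such problem. This is below the limit $1/4$ of the classical direction in the absence of strict complementarity.

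**Keywords** Convex quadratic optimization, Interior-point methods, Algebraically equivalent transformation, Local convergence, Degeneracy

**AMS 2010 subject classifications** 90C20, 90C51, 90C33

## 1. Introduction

We study the convex quadratic optimization (CQO) problem
$$(\mathcal P)\quad \min_x\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\}$$
together with its dual
$$(\mathcal D)\quad \max_{(x,y,z)}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\},$$
where $Q\in\mathbb R^{n\times n}$ and $A\in\mathbb R^{m\times n}$ has rank $m$.

Weighted-path following interior-point algorithms (IPAs) belong to the target-following methods of Jansen et al. [8]. They take Newton steps towards the solution of $xz=\omega^2$ and multiply the weight vector $\omega$ by $1-\theta$ at each iteration. Darvay [4] first replaced this equation by the algebraically equivalent transformation (AET) $\psi(xz)=\psi(\omega^2)$, with $\psi(t)=\sqrt t$. Achache [1] analyzed the classical choice $\psi(t)=t$ for CQO, and Moussaoui and Achache [12] introduced $\psi(t)=t^{3/2}$. All three analyses use $\theta=\mathcal O(1/\sqrt n)$ and give iteration bounds of the same order, so they do not tell the directions apart.

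In [12, Section 4.1] the algorithm is also run with constant $\theta$ and a ratio test. On the first example, the iteration count falls from about 175 at $\theta=0.1$ to 20 at $\theta=0.6$. It then stays at 18 or 19, although the weights decrease much faster. This suggests a question: *what does the algorithm do when the target moves faster than the iterates, and how does the answer depend on $\psi$?*

The local theory known to us concerns the classical direction. Superlinear convergence for linear optimization goes back to Zhang et al. [15]. Convergence of the iterates, and their relation to the analytic center, was studied by Bonnans and Gonzaga [2] and by Gonzaga and Tapia [6]. Without strict complementarity, Monteiro and Wright [11] showed that a large class of Newton methods converges at best linearly. El-Bakry et al. [5] showed that the factor for this class is exactly $1/4$ when the step lengths tend to one. Faster rates have been obtained by estimating the degenerate indices [9] or by using higher derivatives of the path [13]; see [10] for recent work on semidefinite problems.

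In this paper we answer the question near the optimal set, for $\psi(t)=t^p$ and one full Newton step per iteration. Put $\beta=(1-\theta)^2$. Assume that the start is close to a weighted-path and that its gap is small enough. We prove the following.

- Let $p\ge1$, or let $p<1$ and $\beta>(1-p)/(2-p)$. Then all steps are feasible and the iterates converge. The gap decreases with the exact asymptotic factor $\max\{\beta,1-1/p\}$ if a strictly complementary solution exists, and $\max\{1-\theta,1-1/(2p)\}^2$ otherwise. These factors, and the radius of the admissible neighborhood, do not depend on $n$, the weights or the data.
- In this range, the limit is the weighted analytic center if $\beta\ge1-1/p$. For smaller $\beta$ it need not be.
- For $p<1$, the bound $(1-p)/(2-p)$ is sharp for the convergence of the successive ratios of the products $x_iz_i$. If the optimal solution is unique, the algorithm still converges as long as $\beta^p>1-p$, and this bound is sharp too.

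Thus $\sqrt t$ and $t^{3/2}$ both lose track of a strictly complementary path at $\theta=1-1/\sqrt3$. The first starts to oscillate, and its steps become infeasible for $\theta>1/2$. The second falls behind its target and keeps converging for every $\theta$. In the absence of strict complementarity the iterates can then leave every neighborhood of the weighted-path, so the usual estimates do not apply. Our results are local and do not change the worst-case iteration bound.

The notation is as follows. Products, quotients, powers, $\exp$ and $\log$ of vectors are taken componentwise, and $e$ is the vector of ones. The Euclidean norm is $\|\cdot\|$, the identity operator is $\mathrm{Id}$, and $x_I$ is the restriction of $x$ to an index set $I$. The smallest and largest entries of $\omega$ are $\min(\omega)$ and $\max(\omega)$.

Section 2 describes the algorithm and Section 3 contains its analysis. Section 4 gives an example for the sharpness statements and a comparison with the data of [12]. Section 5 concludes.

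## 2. A weighted-path following IPA with a constant update

### 2.1. The weighted-path and the optimal partition

We assume throughout that $Q$ is symmetric positive semidefinite and that the interior-point condition (IPC) holds: some feasible triple has $x>0$ and $z>0$. Let
$$\mathcal M=\{(x,z):\ Ax=b,\ A^Ty+z-Qx=c\text{ for some }y\},$$
and let $\mathcal L$ be the direction space of this affine set. It has dimension $n$, and
$$a^Ta'=a^TQa\ge0\qquad\text{for }(a,a')\in\mathcal L.\tag{1}$$
A pair $(x,z)\in\mathcal M$ is *strictly feasible* if $x,z>0$. It is *optimal* if $x,z\ge0$ and $xz=0$. Optimal pairs exist, and for each $\omega>0$ exactly one strictly feasible pair satisfies $xz=\omega^2$ (see, e.g., [12, 14]). These pairs form the weighted-path.

Applying (1) with a fixed strictly feasible pair $(\hat x,\hat z)$ gives
$$\hat z^Tx+\hat x^Tz\le x^Tz+\hat x^T\hat z\qquad\text{for }(x,z)\in\mathcal M.$$
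Hence nonnegative pairs with bounded gap are bounded.

Let $B$ be the set of indices with $x_i>0$ in some optimal pair, and define $N$ in the same way with $z_i>0$. By (1), the optimal set is convex and $B\cap N=\emptyset$. We put
$$K=B\cup N,\qquad J=\{1,\dots,n\}\setminus K.$$
A strictly complementary solution exists if and only if $J=\emptyset$. The *weighted analytic center* for $\omega$ is the optimal pair that maximizes
$$\sum_{i\in B}\omega_i^2\log x_i+\sum_{i\in N}\omega_i^2\log z_i.$$

### 2.2. The power search directions

Let $p>0$. At a strictly feasible pair, Newton's method for $(xz)^p=\omega^{2p}$ gives the system
$$\begin{cases}A\Delta x=0,\\ A^T\Delta y+\Delta z-Q\Delta x=0,\\ z\Delta x+x\Delta z=xz\,h,\end{cases}\qquad h=\frac{t-e}{p},\quad t=\Big(\frac{\omega^2}{xz}\Big)^p.\tag{2}$$
It has a unique solution. The exponents $p=\frac12$, $1$, $\frac32$ give the directions of [4], [1] and [12]. We write
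$$v=\sqrt{xz},\qquad u=\frac{\Delta x}{x},\qquad u'=\frac{\Delta z}{z}.$$
Then $u+u'=h$, and a full step multiplies $xz$ by $(e+u)(e+u')$.

Since $h>-e/p$, (1) shows that a full step always leaves more than the fraction $1-1/p$ of the gap. So for $p=3/2$, the quadratic convergence proved in [12] concerns the approach to a fixed target. It cannot hold for the gap.

### 2.3. The proximity measure

We use
$$\|a\|_\omega=\frac{\|\omega a\|}{\min(\omega)},\qquad\delta(v;\omega)=\frac{\|\omega-v\|}{\min(\omega)},\qquad\sigma_C(\omega)=\frac{\max(\omega)}{\min(\omega)}.$$
The measure $\delta$ is at most the measure $\|v^{-2}(\omega^3-v^3)\|/\min(\omega)$ of [12].

The norm $\|\cdot\|_\omega$ comes from an inner product $\langle\cdot,\cdot\rangle_\omega$ and does not change when $\omega$ is multiplied by a positive scalar. It satisfies
$$\|a\|_\infty\le\|a\|_\omega,\qquad\|aa'\|_\omega\le\|a\|_\omega\|a'\|_\omega.$$
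A vector indexed by $K$ or $J$ is extended by zeros when this norm is taken.

### 2.4. The generic algorithm

> **Input:** $p>0$; $\theta\in(0,1)$; $\epsilon>0$; a strictly feasible $(x^0,y^0,z^0)$; a weight vector $\omega_0>0$.
>
> **for** $k=0,1,2,\dots$, while $(x^k)^Tz^k>\epsilon$, **do**
> - $\omega_{k+1}:=(1-\theta)\omega_k$;
> - solve (2) at $(x^k,z^k)$ with $\omega=\omega_{k+1}$;
> - $(x^{k+1},y^{k+1},z^{k+1}):=(x^k,y^k,z^k)+(\Delta x,\Delta y,\Delta z)$.
>
> **Algorithm 1.**

We study the infinite sequence obtained without the stopping test. The vectors $t$, $h$, $v$ of iteration $k$ are denoted by $t^k$, $h^k$, $v^k$, and $\beta=(1-\theta)^2$. The choice $\omega_0=v^0$ is always available and gives $\delta(v^0;\omega_0)=0$.

## 3. Convergence analysis

As in [2], we exchange $x_i$ and $z_i$ for $i\in N$. This preserves the products, the inequality in (1) and the last equation of (2). After the exchange, every optimal pair has $z=0$ and $x_J=0$. We fix an optimal pair $(x^*,0)$ with $x_K^*>0$, and we define
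$$\mathcal L_0=\{a_K:\ (a,0)\in\mathcal L,\ a_J=0\},\qquad\mathcal L_J=\{(a_J,a'_J):\ (a,a')\in\mathcal L,\ a'_K=0\}.$$
The optimal set is then described by $x_K\in x_K^*+\mathcal L_0$ and $x_K\ge0$. Statements about an empty block $K$ or $J$ are void.

**Lemma 3.1**

(a) If $\bar a\in\mathcal L_0$ and $(a,a')\in\mathcal L$, then $\bar a^Ta'_K=0$. In particular, $\bar a^Tz_K=0$ for all $(x,z)\in\mathcal M$.

(b) There is a constant $C$ such that, for all $(a,a')\in\mathcal L$,
$$\operatorname{dist}(a_K,\mathcal L_0)\le C(\|a'\|+\|a_J\|),\qquad\operatorname{dist}((a_J,a'_J),\mathcal L_J)\le C\|a'_K\|.$$

(c) Every $(\ell,\ell')\in\mathcal L_J$ satisfies $\ell^T\ell'\ge0$. If moreover $\ell,\ell'\ge0$ and $\ell\ell'=0$, then $\ell=\ell'=0$.

*Proof.* (a) By (1), $a^Ta'+\alpha\bar a^Ta'_K\ge0$ for every real $\alpha$, so $\bar a^Ta'_K=0$. For the second claim take $(a,a')=(x-x^*,z)$.

(b) In each inequality both sides are seminorms on the finite-dimensional space $\mathcal L$, and the left side vanishes wherever the right side does.

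(c) The first claim follows from (1). For the second, lift $(\ell,\ell')$ to $(a,a')\in\mathcal L$ with $a'_K=0$. The pair $(x^*+\alpha a,\alpha a')$ is optimal for small $\alpha>0$, so its $J$-components vanish. □

Let $\Gamma\ge1$. We call a strictly feasible pair *$\Gamma$-balanced with scales $\mu_K,\mu_J>0$* if
$$\mu_K\le\Gamma\mu_J,\qquad\Gamma^{-1}\le\frac{x_iz_i}{\mu_I}\le\Gamma\quad(i\in I,\ I=K,J).$$
The next two lemmas extend estimates that are familiar near the central-path [2, 11]. Here $\mu_K/\mu_J$ may be arbitrarily small.

**Lemma 3.2**
There are $\bar\mu\in(0,1]$ and $C$, depending on the data and $\Gamma$, such that every $\Gamma$-balanced pair with $\mu_J\le\bar\mu$ satisfies
$$\|z_K\|\le C\mu_J,\qquad\|(x_J,z_J)\|\le C\sqrt{\mu_J},\qquad x_K\ge C^{-1}e.$$

*Proof.* Apply (1) to $(x-x^*,z)$. This gives $(x_K^*)^Tz_K\le x^Tz\le n\Gamma^2\mu_J$, which proves the first bound.

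Suppose that $\|(x_J,z_J)\|/\sqrt{\mu_J}\to\infty$ along a sequence of balanced pairs with $\mu_J\le1$. Let $(\ell,\ell')$ be a limit point of $(x_J,z_J)/\|(x_J,z_J)\|$. It is a nonnegative unit vector with $\ell\ell'=0$. By the first bound and Lemma 3.1(b), it lies in $\mathcal L_J$. This contradicts Lemma 3.1(c), and the second bound follows.

By Lemma 3.1(b), there is now $\bar a\in\mathcal L_0$ with $\|x_K-x_K^*-\bar a\|\le C\sqrt{\mu_J}$. Using Lemma 3.1(a), we obtain
$$\min(x_K^*)\|z_K\|\le(x_K^*+\bar a)^Tz_K\le n\Gamma\mu_K+C\sqrt{\mu_J}\,\|z_K\|.$$
For small $\mu_J$ this gives $\|z_K\|\le C'\mu_K$. Hence $x_i\ge1/(\Gamma C')$ for $i\in K$. □

Let $\Pi$ be the projector of $\mathbb R^K$ onto the subspace $\{\bar a/x_K:\bar a\in\mathcal L_0\}$ that is orthogonal for the inner product $\sum_{i\in K}v_i^2a_ia'_i$.

**Lemma 3.3**
Consider a $\Gamma$-balanced pair with $\mu_J\le\bar\mu$, and suppose that $\|h\|_\infty\le H$ in (2). Then $\Pi e=0$ and
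$$\|u_K-\Pi h_K\|\le C\sqrt{\mu_J}.\tag{3}$$
Moreover, for every scalar $\bar h$ with $|\bar h|\le H$,
$$\|v_J(u_J-u'_J)\|^2\le\|v_J(h_J-\bar he)\|^2+C\mu_J^{3/2}.\tag{4}$$
The constant $C$ depends only on the data, $\Gamma$ and $H$.

*Proof.* By (1),
$$\|vu\|^2+\|vu'\|^2\le\|vh\|^2\le C\mu_J.$$
So $u_J$ and $u'_J$ are bounded, and Lemma 3.2 gives $\|(\Delta x_J,\Delta z_J)\|\le C\sqrt{\mu_J}$. It also gives $\|\Delta z_K\|\le C\mu_J$, because $\Delta z_K=(v_K/x_K)(v_Ku'_K)$.

By Lemma 3.1(b), $\Delta x_K$ lies within $C\sqrt{\mu_J}$ of $\mathcal L_0$. Since $x_K\ge C^{-1}e$ and the $v_i$, $i\in K$, are comparable, it follows that $\|(\mathrm{Id}-\Pi)u_K\|\le C\sqrt{\mu_J}$. Lemma 3.1(a) says that $\bar a^Tz_K=\bar a^T\Delta z_K=0$ for all $\bar a\in\mathcal L_0$. In other words, $\Pi e=\Pi u'_K=0$. Thus $\Pi u_K=\Pi h_K$, and (3) follows.

For (4), consider
$$(a,a')=(\Delta x,\Delta z)-\tfrac{\bar h}2(x-x^*,z)\in\mathcal L.$$
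We have $\|a'_K\|\le C\mu_J$ and $\|(a_J,a'_J)\|\le C\sqrt{\mu_J}$. Lemma 3.1(b) and (c) therefore give $a_J^Ta'_J\ge-C\mu_J^{3/2}$. Finally, for $i\in J$,
$$4a_ia'_i=v_i^2(h_i-\bar h)^2-v_i^2(u_i-u'_i)^2.$$
Summing over $J$ proves (4). □

If $h$ is constant on each block, Lemma 3.3 says that a full step multiplies $x_iz_i$ by about $1+h_i$ on $K$, and by about $(1+h_i/2)^2$ on $J$. Both cases lead to the scalar map
$$G(s)=s\Big(\frac{\lambda}{f(s)}\Big)^r,\qquad f(s)=1+\frac{s-1}{r},\qquad s>\max\{0,1-r\},\tag{5}$$
with the parameters
$$(r_K,\lambda_K)=(p,\beta),\qquad(r_J,\lambda_J)=(2p,1-\theta).$$
For $r>1$, (5) is Hassell's population model [7]. For $r<1$ we compare it with an involution, an idea used by Cull [3].

**Lemma 3.4**
Let $r>0$ and $\lambda\in(0,1)$. If $r<1$, assume that $\lambda>(1-r)/(2-r)$. Then the sequence $s_0=G(1)=\lambda^r$, $s_{k+1}=G(s_k)$ is well-defined, and
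$$s_k\to s^*:=\max\{0,1-r(1-\lambda)\},\qquad f(s_k)\to\max\{\lambda,1-1/r\}.$$
There are $c_0>0$ and $k_0$ such that
$$\max\Big\{|1-s_k|,\ \Big|1-\frac{s_k}{f(s_k)}\Big|\Big\}\le1-c_0s_k\qquad(k\ge k_0).\tag{6}$$
Moreover, $\sum s_k<\infty$ if and only if $\lambda<1-1/r$. If $\lambda=1-1/r$, then $ks_k\to(r-1)/r$.

*Proof.* We have
$$\frac{sG'(s)}{G(s)}=1-\frac{s}{f(s)},\qquad f(s)-s=\Big(1-\frac1r\Big)(1-s).\tag{7}$$
The only possible fixed point is $1-r(1-\lambda)$, where $f=\lambda$.

Let $r\ge1$. By (7), $G$ is nondecreasing on $(0,1]$, and $G(1)<1$. Hence $s_k$ is nonincreasing and stays above any positive fixed point. Its limit is therefore $s^*$.

Let $r<1$. The function $T(\ell)=1-r+r\lambda\exp(\ell)$ maps $\mathbb R$ increasingly onto the domain of $G$, and $G(T(\ell))=T(\ell)\exp(-r\ell)$. For $\ell>0$, the monotonicity of $\sinh(\ell)/\ell$ gives
$$\begin{aligned}T(\ell)\exp\big(-\tfrac{r\ell}2\big)-T(-\ell)\exp\big(\tfrac{r\ell}2\big)&=2r\lambda\sinh\tfrac{(2-r)\ell}2-2(1-r)\sinh\tfrac{r\ell}2\\&\ge2\big(\lambda(2-r)-(1-r)\big)\sinh\tfrac{r\ell}2>0.\end{aligned}$$
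It follows that $T(-|\ell|)<G(T(\ell))<T(|\ell|)$ for every $\ell\ne0$. So $G$ maps its domain into itself and strictly decreases $|\ell|$. By continuity, $s_k\to T(0)=s^*$.

If $s^*>0$, then $s^*<1$ and
$$1-\frac{s^*}{f(s^*)}=\frac{(r-1)(1-\lambda)}{\lambda}\in(-1,1),\tag{8}$$
which gives (6). If $s^*=0$, then $r>1$ and $s_k\le s_k/f(s_k)\le1$, so (6) holds with $c_0=1$.

If $\lambda<1-1/r$, then $s_{k+1}/s_k$ tends to a limit below one. If $\lambda=1-1/r$, then
$$\frac1{s_{k+1}}=\frac1{s_k}\Big(1+\frac{s_k}{r-1}\Big)^r=\frac1{s_k}+\frac r{r-1}+o(1).$$
This proves the last two claims. □

From now on, suppose that $p\ge1/2$ or $\theta<1/2$. Then $(r_J,\lambda_J)$ satisfies the hypothesis of Lemma 3.4. For each block $I$ whose parameters satisfy that hypothesis, let $f_I$, $G_I$ and $s_{I,k}$ be the corresponding objects, and put
$$g_I^k=\log\frac{t_I^k}{s_{I,k}},\qquad d_{I,k}=\|g_I^k\|_{\omega_0},\qquad\mu_{I,k}=\max(\omega_{k+1})^2\,s_{I,k}^{-1/p}.$$
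By these definitions,
$$x_I^kz_I^k=(\omega_{k+1})_I^2\,s_{I,k}^{-1/p}\exp(-g_I^k/p),\tag{9}$$
and
$$\mu_{I,0}=\max(\omega_0)^2,\qquad\frac{\mu_{I,k+1}}{\mu_{I,k}}=f_I(s_{I,k})^{r_I/p}\to q_I,\tag{10}$$
where
$$q_K=\max\Big\{\beta,\ 1-\frac1p\Big\},\qquad q_J=\max\Big\{1-\theta,\ 1-\frac1{2p}\Big\}^2.$$
Note that $q_K\le q_J<1$.

The next lemma describes one full step. The factor $s$ in the quadratic remainder is essential, because the contraction in (6) disappears as $s_k\to0$.

**Lemma 3.5**
There are $\bar d\in(0,1]$ and $c_1>0$, depending only on $p$ and $\theta$, with the following property. Let $\sigma_C(\omega_0)\le\sigma$. Suppose that iterate $k$ is $\Gamma$-balanced with second scale $\mu_{J,k}\le\bar\mu$, and that $\|h^k\|_\infty\le H$. Let $I$ be a block as above with $d:=d_{I,k}\le\bar d$, and write $s=s_{I,k}$ and $f=f_I(s)$. Then $x_I^{k+1},z_I^{k+1}>0$ and
$$g_I^{k+1}=(\mathrm{Id}-sE)g_I^k+R,\qquad\|R\|_{\omega_0}\le c_1sd^2+C\sqrt{\mu_{J,k}}.\tag{11}$$
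Here $E$ is self-adjoint for $\langle\cdot,\cdot\rangle_{\omega_0}$, with eigenvalues in $\{1,1/f\}$. The constants $\bar\mu$ and $C$ depend on the data and on $p,\theta,\sigma,\Gamma,H$.

*Proof.* We restrict all vectors to $I$ and write $\omega=\omega_0$, $g=g_I^k$, $\eta=\sqrt{\mu_{J,k}}$ and $\bar h=(s-1)/p$. The symbol $O(\cdot)$ denotes a bound in $\|\cdot\|_\omega$ whose constant depends only on $p$ and $\theta$. The symbol $O_*(\cdot)$ allows the same dependence as $C$. By Lemma 3.4, the numbers $s$, $f$ and $1/f$ are bounded in terms of $p$ and $\theta$. We have
$$h-\bar he=\frac sp(\exp(g)-e)=\frac spg+O(sd^2).\tag{12}$$
Once positivity is known, the definitions also give
$$g_I^{k+1}=g-p\log\big((e+u)(e+u')\big)+(r_I\log f)e.\tag{13}$$

*Case $I=K$.* Here $f=1+\bar h$. Let $\Pi_0$ be the $\omega$-orthogonal projector onto the range of $\Pi$. By (9), the inner product that defines $\Pi$ is a multiple of $\langle\exp(-g/p)\,\cdot,\cdot\rangle_\omega$. For any vector $a$, the difference $\phi=\Pi a-\Pi_0a$ therefore satisfies
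$$\langle\exp(-g/p)\phi,\phi\rangle_\omega=\big\langle(\exp(-g/p)-e)(a-\Pi_0a),\phi\big\rangle_\omega.$$
Hence $\phi=O(d\|a\|_\omega)$. Using $\Pi e=0$, (3), (12) and $u+u'=h$, we get
$$u=\frac sp\Pi_0g+O(sd^2)+O_*(\eta),\qquad u'-\bar he=\frac sp(g-\Pi_0g)+O(sd^2)+O_*(\eta).$$
For small $\bar d$ and $\bar\mu$, both $e+u$ and $e+u'=fe+(u'-\bar he)$ are positive, and
$$\log\big((e+u)(e+u')\big)=(\log f)e+u+\frac{u'-\bar he}{f}+O(s^2d^2)+O_*(\eta).$$
Substitution in (13) gives (11) with $E=\Pi_0+(\mathrm{Id}-\Pi_0)/f$.

*Case $I=J$.* Here $f=1+\bar h/2$. By (4), (9) and (12),
$$\|u-u'\|_\omega^2\le O(s^2d^2)+O_*(\eta).$$
The vectors $e+u$ and $e+u'$ are equal to $fe+\frac12(h-\bar he)\pm\frac12(u-u')$. They are positive for small $\bar d$ and $\bar\mu$, and their product is
$$f^2e+f(h-\bar he)+O(s^2d^2)+O_*(\eta).$$
Taking logarithms in (13) and using (12) gives (11) with $E=\mathrm{Id}/f$. □

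We can now prove the main result.

**Theorem 3.1**
Let $p>0$ and $\theta\in(0,1)$. If $p<1$, assume that $\beta>(1-p)/(2-p)$. There is $\tau>0$, depending only on $p$ and $\theta$, such that for every CQO satisfying the IPC and every $\sigma\ge1$ there is $\epsilon_0>0$ with the following property. If
$$\delta(v^0;\omega_0)\le\tau,\qquad\sigma_C(\omega_0)\le\sigma,\qquad\max(\omega_0)\le\epsilon_0,\tag{14}$$
then:

(i) All iterates of Algorithm 1 are strictly feasible.

(ii) For $i\in I$, where $I=K$ or $J$, we have $x_i^{k+1}z_i^{k+1}/(x_i^kz_i^k)\to q_I$. Moreover,
$$\lim_{k\to\infty}\frac{(x^{k+1})^Tz^{k+1}}{(x^k)^Tz^k}=q:=\begin{cases}q_K&\text{if }J=\emptyset,\\q_J&\text{if }J\ne\emptyset.\end{cases}$$
For each $q'\in(q,1)$ we have $(x^k)^Tz^k\le c_2(q')^k\|\omega_0\|^2$, where $c_2$ depends only on $p,\theta,q'$.

(iii) For $i\in K$, the ratio $x_i^kz_i^k/(\omega_k)_i^2$ tends to $\beta(1-p+p\beta)^{-1/p}$ if $\beta>1-1/p$. For $i\in J$, it tends to $\beta(1-2p\theta)^{-1/p}$ if $\theta<1/(2p)$. In the remaining cases it tends to infinity.

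(iv) The iterates converge to an optimal solution. If $\beta\ge1-1/p$, this solution is the weighted analytic center for $\omega_0$.

*Proof.* If $p<1/2$, the hypothesis gives $\beta>1/3$, so $\theta<1/2$. Thus Lemma 3.4 applies to both blocks. Take $c_0$ and $k_0$ valid for both.

We first compare the two scales. The ratio $\mu_{K,k}/\mu_{J,k}=(s_{J,k}/s_{K,k})^{1/p}$ is bounded in terms of $p$ and $\theta$. This is clear if $s_{K,k}$ has a positive limit. Otherwise $p>1$ and $q_K=1-1/p<q_J$, so the ratio tends to zero by (10). It also follows from (10) that $\sum_k\sqrt{\mu_{J,k}}\le c\,\epsilon_0$, with $c$ depending only on $p$ and $\theta$.

Put $d_*=\min\{\bar d,\,c_0/(2c_1)\}$. We show by induction that iterate $k$ is strictly feasible and that $d_{K,k},d_{J,k}\le d_*$. Whenever this holds, (9) shows that the iterate is $\Gamma$-balanced with scales $\mu_{K,k},\mu_{J,k}$ and that $\|h^k\|_\infty\le H$. Here $\Gamma$ and $H$ depend only on $p,\theta,\sigma$. For small $\epsilon_0$, Lemma 3.5 then shows that the next iterate is strictly feasible. Together with (6), it gives
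$$d_{I,k+1}\le\begin{cases}\Lambda d_{I,k}+C\sqrt{\mu_{J,k}},&k<k_0,\\[2pt]\big(1-\tfrac12c_0s_{I,k}\big)d_{I,k}+C\sqrt{\mu_{J,k}},&k\ge k_0,\end{cases}\tag{15}$$
where $\Lambda\ge1$ depends only on $p$ and $\theta$.

Since $g_I^0=2p\log(\omega_0/v^0)_I$, we have $d_{I,0}\le4p\tau$ for $\tau\le1/2$. Hence
$$d_{I,k+1}\le\Lambda^{k_0}(4p\tau+Cc\,\epsilon_0).\tag{16}$$
Choose $\tau\le1/2$ with $4p\tau\Lambda^{k_0}\le d_*/2$. Then choose $\epsilon_0$ so that the right side of (16) is at most $d_*$. This closes the induction and proves (i).

Next, $g_I^k$ converges. If $\sum_ks_{I,k}=\infty$, then (15) and the summability of $\sqrt{\mu_{J,k}}$ give $g_I^k\to0$. If $\sum_ks_{I,k}<\infty$, then (11) shows that the increments $g_I^{k+1}-g_I^k$ are summable. Now (ii) and (iii) follow from (9), (10), Lemma 3.4 and $q_K\le q_J$.

It remains to prove (iv). The iterates are bounded and their gap tends to zero. By Lemma 3.2, every limit point is optimal and has $\bar x_K>0$. Lemma 3.1(a) and (9) give
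$$\sum_{i\in K}(\omega_0)_i^2\exp(-g_i^k/p)\frac{\bar a_i}{x_i^k}=0\qquad(\bar a\in\mathcal L_0).$$
Let $g^\infty=\lim g_K^k$. Passing to the limit, we see that $\bar x_K$ is a stationary point of the strictly concave function
$$\sum_{i\in K}(\omega_0)_i^2\exp(-g_i^\infty/p)\log x_i$$
on $x_K^*+\mathcal L_0$. The limit point is therefore unique. Since $A$ has full row rank, $y^k$ converges too.

If $\beta\ge1-1/p$, then $\sum_ks_{K,k}=\infty$ by Lemma 3.4. So $g^\infty=0$, and the limit is the weighted analytic center. □

**Corollary 3.1**
Let $\psi(t)=t^{3/2}$ and $\theta\in(0,1)$, and assume (14). Then Algorithm 1 converges and behaves as follows.

| Range of $\theta$ | Factor if $J=\emptyset$ | Factor if $J\neq\emptyset$ | Blocks where $xz/\omega^2\to\infty$ | Limit |
|---|---|---|---|---|
| $0<\theta<1/3$ | $(1-\theta)^2$ | $(1-\theta)^2$ | none | weighted center |
| $1/3\le\theta<1-1/\sqrt3$ | $(1-\theta)^2$ | $4/9$ | $J$ | weighted center |
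| $\theta=1-1/\sqrt3$ | $1/3$ | $4/9$ | $J$ and $K$ | weighted center |
| $1-1/\sqrt3<\theta<1$ | $1/3$ | $4/9$ | $J$ and $K$ | an optimal solution |

*Proof.* Take $p=3/2$ in Theorem 3.1. □

When $xz/\omega^2\to\infty$ on a nonempty block, the stopping test $n\max(\omega^2)\le\epsilon$ of [12] no longer guarantees a gap of order $\epsilon$. For this reason Algorithm 1 tests the gap itself.

**Corollary 3.2**
Let $\psi(t)=t^{5/6}$ and $\theta=3/5$. Under (14), the asymptotic factor of the gap is $4/25$ for every CQO satisfying the IPC. Over all pairs $(p,\theta)$ admitted by Theorem 3.1, the infimum of $q_J$ is $(9-\sqrt{17})/32\approx0.152$. It is approached with $p=(9+\sqrt{17})/16$.

*Proof.* For the first claim, $\beta=4/25>1/7=(1-p)/(2-p)$ and $q_K=q_J=4/25$.

For $p\ge1$ we have $q_J\ge1/4$, and for $p\le1/2$ we have $q_J>1/3$. For $1/2<p<1$, the infimum over $\theta$ is
$$\max\Big\{\frac{1-p}{2-p},\ \Big(1-\frac1{2p}\Big)^2\Big\}.$$
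The first term decreases in $p$ and the second increases. They agree when $8p^2-9p+2=0$, which gives the stated values. □

Thus a change of exponent alone takes the factor below the value $1/4$ of [5, 11]. The iteration solves one linear system and does not estimate $J$.

The last result of this section treats $p<1$ beyond the range of Theorem 3.1.

**Theorem 3.2**
Let $0<p<1$ and $\sigma\ge1$.

(i) Suppose that $\beta^p>1-p$ and that the optimal pair is unique. Then there are $\tau,\epsilon_0>0$ such that, under (14), all iterates are strictly feasible and converge to the optimal pair. Moreover, $((x^k)^Tz^k)^{1/k}\to q$, with $q$ as in Theorem 3.1(ii).

(ii) Suppose that $\beta^p<1-p$ and $K\ne\emptyset$. If $v^0=\omega_0$, $\sigma_C(\omega_0)\le\sigma$ and $\max(\omega_0)$ is small enough, then the first full step is infeasible.

*Proof.* (i) If $p<1/2$, then $\beta>(1-p)^{1/p}>1/4$, so $\theta<1/2$. Hence Lemmas 3.4 and 3.5 apply to the block $J$. Uniqueness means that $\mathcal L_0=\{0\}$, so $\Pi=0$.

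By (7), the map $G_K$ given by (5) decreases on $(1-p,1]$ and increases on $[1,\infty)$. Its minimum is $\beta^p$, and $G_K(s)<s$ for $s\ge1$. Choose
$$1-p<s_-<\beta^p,\qquad s_+>\max\{1,G_K(s_-)\}.$$
Then $G_K$ maps $[s_-,s_+]$ into its interior.

Repeat the induction of Theorem 3.1, with the bound on $d_{K,k}$ replaced by the condition $t_i^k\in[s_-,s_+]$ for $i\in K$. This condition holds for $k=0$ if $\tau$ is small. Together with $d_{J,k}\le d_*$, it makes the iterate balanced with scales $\max(\omega_{k+1})^2$ and $\mu_{J,k}$, and it bounds $h^k$. So (15) and (16) remain valid for $J$.

On $K$, (3) gives $\|u_K\|\le C\sqrt{\mu_{J,k}}$, while $1+h_i\ge f_K(s_-)>0$. The step is therefore strictly feasible, and
$$|t_i^{k+1}-G_K(t_i^k)|\le C\sqrt{\mu_{J,k}}\qquad(i\in K).$$
For small $\epsilon_0$ this closes the induction. The products on $K$ stay comparable to $\beta^k$, and those on $J$ stay comparable to $\mu_{J,k}$. This gives the rate. The iterates are bounded and their gap tends to zero, so they converge to the unique optimal pair.

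(ii) The starting point is $\sigma^2$-balanced with both scales equal to $\max(\omega_0)^2$, and $h^0=p^{-1}(\beta^p-1)e$. By Lemma 3.3, $\|u_K\|\le C\max(\omega_0)$. For $i\in K$ and small $\max(\omega_0)$, it follows that
$$1+u'_i=\frac{\beta^p-(1-p)}p-u_i<0.\qquad\square$$

For Darvay's direction, $p=1/2$, Theorem 3.1 covers $\theta<1-1/\sqrt3$. The threshold in Theorem 3.2 is $\theta=1/2$.

## 4. An example and a numerical comparison

We now return to the original variables. A single linear problem shows that the two thresholds in Theorem 3.1 are sharp.

**Example 1.** Consider
$$\min\{x_3:\ x_1+x_2=2,\ x\ge0\},$$
with $\omega_0$ a multiple of $e$. Feasible dual points have $z_1=z_2$ and $z_3=1$. The weighted analytic center has $x=(1,1,0)$. Write $x_1^k=1+\xi_k$ and $x_2^k=1-\xi_k$.

**Proposition 4.1**

(i) Let $p>1$ and $\xi_0\ne0$, and assume (14) with $\tau$ and $\epsilon_0$ small enough. If $\beta<1-1/p$, the limit of the iterates is not the weighted analytic center. If $\beta=1-1/p$, then $|\xi_k|=k^{-(p-1)/p+o(1)}$.

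(ii) Let $p<1$ and $\beta<(1-p)/(2-p)$. For all but countably many values of $t_3^0$, either some step is not strictly feasible, or the ratio $x_3^{k+1}z_3^{k+1}/(x_3^kz_3^k)$ has no limit.

*Proof.* (i) We have $u'_1=u'_2$ and $\Delta x_1=-\Delta x_2$. So (2) gives $\Delta x_1=\frac12x_1x_2(h_1-h_2)$. Since $t_2/t_1=(x_1/x_2)^p$, we obtain
$$\xi_{k+1}=\xi_k\big(1-t_1^k\varphi(\xi_k)\big),\qquad\varphi(\xi)=\frac{1-\xi^2}{2p\xi}\Big[\Big(\frac{1+\xi}{1-\xi}\Big)^p-1\Big].$$
The function $\varphi$ is continuous at zero, with $\varphi(0)=1$.

By (16), $g_K^k$ is uniformly small, and hence so is $\xi_k$. Also $t_1^k=s_{K,k}\exp(g_1^k)$ with $s_{K,k}\le\beta^p<1$. Thus every factor $1-t_1^k\varphi(\xi_k)$ lies in $(0,1)$.

If $\beta<1-1/p$, then $\sum t_1^k<\infty$, and the infinite product of these factors is positive. If $\beta=1-1/p$, then $g_K^k\to0$ and $\xi_k\to0$. Lemma 3.4 gives $k\,t_1^k\varphi(\xi_k)\to(p-1)/p$, and taking logarithms proves the claim.

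(ii) Since $z_3=1$, we have exactly $t_3^{k+1}=G_K(t_3^k)$, and the ratio in question equals $f_K(t_3^k)$. If it converges, then $t_3^k$ converges to the fixed point of $G_K$. By (7) and the identity in (8), the derivative of $G_K$ there is $(p-1)(1-\beta)/\beta<-1$. The fixed point is repelling, so the sequence must reach it in finitely many steps. Each point has at most two preimages under $G_K$, so this happens for at most countably many values of $t_3^0$. □

For $\psi(t)=t^{3/2}$ and $\theta=1-1/\sqrt3$, the gap in this example decreases with the factor $1/3$. The iterates, however, approach their limit only like $k^{-1/3+o(1)}$.

**Comment.** We ran no new experiments. Table 1 compares Theorem 3.1 with the counts reported in [12, Section 4.1] for its first example, whose reported solution is strictly complementary.

Those counts fit a reduction of $\omega^2$, rather than $\omega$, by the factor $1-\theta$, and a total reduction of about $10^{-8}$. We inferred both conventions from the counts. The predicted value is accordingly $\log(10^8)/\log(1/q_K)$, with $q_K=\max\{1-\theta,1/3\}$. The runs in [12] use damped steps and do not start near the solution, so the comparison is only an illustration.

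| $\theta$ in [12] | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|---|---|
| Reported | 176 | 83 | 52 | 36 | 27 | 20 | 19 | 19 | 18 |
| Predicted | 174.8 | 82.6 | 51.6 | 36.1 | 26.6 | 20.1 | 16.8 | 16.8 | 16.8 |

Table 1. Reported iteration counts for $\omega_0=\sqrt{x^0z^0}$, and counts given by the asymptotic factor.

## 5. Conclusion

Near the optimal set, the full-Newton step weighted-path algorithm with $\psi(t)=t^p$ is governed by two copies of one scalar map. One acts on the strictly complementary indices and the other on the degenerate ones. For $p\ge1$ this gives local convergence and the exact rate for every constant $\theta$. In this sense $t^{3/2}$ is safer than $\sqrt t$, at the price of a factor that cannot fall below $1/3$, or below $4/9$ without strict complementarity. Exponents slightly below one give a factor smaller than the classical value $1/4$.

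Two questions remain. The threshold $\epsilon_0$ depends on the data, and we have not estimated it. For $p<1$ and $(1-p)^{1/p}<\beta\le(1-p)/(2-p)$, we proved convergence only when the optimal pair is unique. We do not know whether the oscillations can make a step infeasible when it is not.

## References

1. M. Achache, A weighted full-Newton step primal-dual interior point algorithm for convex quadratic optimization, Stat. Optim. Inf. Comput., 2: 21–32, 2014.
2. J.F. Bonnans and C.C. Gonzaga, Convergence of interior point algorithms for the monotone linear complementarity problem, Math. Oper. Res., 21: 1–25, 1996.
3. P. Cull, Population models: stability in one dimension, Bull. Math. Biol., 69: 989–1017, 2007.
4. Zs. Darvay, A weighted-path-following method for linear optimization, Studia Univ. Babeş-Bolyai Ser. Inform., 47(2): 3–12, 2002.
5. A.S. El-Bakry, R.A. Tapia, and Y. Zhang, On the convergence rate of Newton interior-point methods in the absence of strict complementarity, Comput. Optim. Appl., 6: 157–167, 1996.
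6. C.C. Gonzaga and R.A. Tapia, On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set, SIAM J. Optim., 7: 47–65, 1997.
7. M.P. Hassell, Density-dependence in single-species populations, J. Animal Ecology, 44: 283–295, 1975.
8. B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, Ann. Oper. Res., 62: 197–231, 1996.
9. S. Mizuno, A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition, Math. Oper. Res., 21: 382–400, 1996.
10. A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080, 2026.
11. R.D.C. Monteiro and S.J. Wright, Local convergence of interior-point algorithms for degenerate monotone LCP, Comput. Optim. Appl., 3: 131–155, 1994.
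12. N. Moussaoui and M. Achache, A weighted-path following interior-point algorithm for convex quadratic optimization based on modified search directions, Stat. Optim. Inf. Comput., 10: 873–889, 2022.
13. J. Stoer, M. Wechs, and S. Mizuno, High order infeasible-interior-point methods for solving sufficient linear complementarity problems, Math. Oper. Res., 23: 832–862, 1998.
14. S.J. Wright, Primal-Dual Interior-Point Methods, SIAM, Philadelphia, 1997.
15. Y. Zhang, R.A. Tapia, and J.E. Dennis, On the superlinear and quadratic convergence of primal-dual interior point linear programming algorithms, SIAM J. Optim., 2: 304–324, 1992.
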